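# Convergent Least-Squares Policy Iteration for Weakly Coupled Factored MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration with least-squares value determination can oscillate, and its known error bounds assume that the basis and the projection weights suit the problem. We exhibit a basis and weights that work for a whole class of factored MDPs. In this class, each action overrides a bounded number of conditional distributions in a default dynamic Bayesian network, and the default network is noisy, of bounded degree, and sufficiently weakly coupled. The rewards, the overriding distributions, the number of actions and the induced width are arbitrary. We weight the projection by the stationary distribution of the *default* model, and let the basis span all functions of $d=O(\log\frac1{\epsilon(1-\gamma)})$ variables. Greedy policy iteration then reaches a unique fixed point in finitely many steps. Its per-step loss is at most $\epsilon$ times the scale of the rewards, in root mean square over start states drawn from the weights. No constant depends on the number $n$ of variables. Within the same class, uniform weights can fail for $d$ up to $n/100$, and max-norm approximation can require $d=\Omega(\sqrt n)$. For a fixed discount, the basis size $n^{O(\log 1/\epsilon)}$ is optimal among reward-independent bases, up to the constant in the exponent.

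## 1 Introduction

A factored Markov decision process (MDP) uses a dynamic Bayesian network (DBN) to describe a process with exponentially many states. Its value function rarely has a short description. It is therefore usually approximated by a linear combination of basis functions, each depending on a few variables.

Koller and Parr [8] (KP below) built a policy iteration algorithm on this idea. They showed that a projection weighted by the stationary distribution of the current policy can mislead the improvement step, and they solved the projected equations for arbitrary weights instead. This left open which weights, if any, make the algorithm find a good policy.

Later work on least-squares policy iteration [11] shows why the question is difficult. Off-policy value determination can have arbitrarily large error [9], and the projected optimality equation may have no solution [4]. Convergence results for control rely on monotone projections [1], sufficiently soft policy improvement [16], or a dominance condition that ties the sampling distribution to the discount [14]. Performance bounds [2, 12, 15] are stated in terms of the approximation errors incurred along the way. In weighted norms they also involve *concentrability* coefficients, which measure how far a policy can move the state distribution from the weights. For factored MDPs, Guestrin et al. [6] replaced least squares by max-norm projection, at a cost exponential in the induced width and with a guarantee that is again conditional on the basis. Locality results for networked systems, such as [17], concern policies that are themselves local.

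Our answer uses another ingredient of KP: the *default transition model*, which they used to represent actions and policies compactly. We take its stationary distribution as the weights. The closest precedent is optimal stopping, where the stationary distribution of the unstopped chain makes the projected iteration a contraction [20]. Here the actions change the dynamics, and that contraction is unavailable.

We assume that each action affects a bounded number of variables, that the default model is noisy, and that its stationary distribution is *nearly factored*. Section 4 defines this last condition and proves it for sufficiently weakly coupled DBNs of bounded degree. In Section 5 we obtain two estimates whose constants do not depend on $n$. First, the part of any function that the projection discards becomes exponentially small in $d$ after one back-projection, simultaneously for all actions. Second, no sequence of policies can move the state distribution far from the weights, however long it runs. These replace the two hypotheses of the conditional theory.

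In Sections 6 and 7 we deduce our main result. Once $d$ is a sufficiently large multiple of $1+\log\frac1{1-\gamma}$, value determination has a unique solution for every policy and greedy policy iteration cannot oscillate. The weighted loss of the final policy decays exponentially in $d$. We assume nothing about the value functions. The examples in Sections 3 and 8 show that the weights and the norm both matter, and that the basis is essentially as small as possible.

## 2 Factored MDPs

A state is a vector $x\in\{0,\dots,q-1\}^n$. The default model is a DBN
$$P(y\mid x)=\prod_{i=1}^n p_i(y_i\mid x).$$
Each action $a$ in a finite set $A$ replaces the conditional probability distributions (CPDs) $p_i$ for $i\in\mathit{Effects}[a]$, giving a transition model $P_a$. The following assumption is in force throughout.

**Assumption 2.1:** *Every default CPD entry is at least $p>0$, and $|\mathit{Effects}[a]|\le m$ for every action.*

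The replacement CPDs may be deterministic and may depend on the entire state. The reward $r(x,a)$ is arbitrary. The discount is $\gamma\in(0,1)$, and we write $H=1/(1-\gamma)$.

A policy $\pi$ maps states to actions. It has reward $r_\pi$, transition matrix $P_\pi$ and value $V^\pi=(I-\gamma P_\pi)^{-1}r_\pi$. Let $T_\pi V=r_\pi+\gamma P_\pi V$ and $TV=\max_\pi T_\pi V$. A policy is *greedy* for $V$ if $T_\pi V=TV$. The optimal value function is $V^*$.

Let $\rho$ be the stationary distribution of $P$. Unless marked otherwise, norms, inner products and adjoints are those of $L_2(\rho)$. Assumption 2.1 gives
$$P_a(y\mid x)\le p^{-m}P(y\mid x),\qquad \rho(y_i\mid y_{-i})\ge p. \tag{1}$$
The second inequality holds because $\rho(y_i\mid y_{-i})$ is an average of $p_i(y_i\mid x)$ over $x$. We write $\bar Pf=\max_a|P_af|$. By Jensen's inequality and stationarity,
$$\|\bar Pf\|\le p^{-m/2}\|f\|. \tag{2}$$

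## 3 Factored value functions

Let $\mathcal V_d$ be the span of the functions that depend on at most $d$ variables. Its dimension is at most $(nq)^d$. Our basis may span any space $\mathcal V\supseteq\mathcal V_d$. Given projection weights, let $\Pi$ be the least-squares projection onto $\mathcal V$. The algorithm of KP repeats two steps.

- For the current policy $\pi_k$, find $V_k$ by solving
$$V=\Pi(r_\pi+\gamma P_\pi V),\qquad \pi=\pi_k. \tag{3}$$
- Let $\pi_{k+1}$ be greedy for $V_k$.

Uniform weights repair the four-state example of KP. To see why they are inadequate for large systems, consider variables $x_1,\dots,x_n,u,v\in\{\pm1\}$. Under every action, each $x_i$ independently keeps its value with probability $1/2$, and is otherwise redrawn with mean $1/2$. The reward is $uZ$, where
$$Z=n^{-1/2}\sum_i(x_i-\tfrac12).$$
An action is a pair $(a_1,a_2)\in\{-1,0,1\}^2$. It gives the next $u$ the mean $a_1(1+v)/4$ and the next $v$ the mean $a_2/2$. The default is $(0,0)$, and ties are broken toward $0$ in each component. Thus $u$ is a bet on the sign of $Z$, and $v=1$ is a free permit to bet. The default model has no coupling at all, and $\rho$ is a product distribution.

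**Theorem 3.1:** *In this MDP, let $n$ be sufficiently large and $2\le d\le n/100$. Run policy iteration over $\mathcal V_d$ with uniform weights, starting from the default action. Then $(1-\gamma)\,\mathbb E_\rho[V^*-V^{\pi_k}]\ge\gamma^2/50$ for all $k\ge2$.*

**Proof:** We have $PZ=Z/2$. For $V=uZ+f(x)+vg(x)$ this gives
$$P_aV=Pf+a_1(1+v)Z/8+a_2\,Pg/2.$$
The greedy policy takes $a_1=\operatorname{sign}Z$ when $v=1$, and $a_2=\operatorname{sign}Pg$. In particular,
$$V^*=uZ+f^*(x)+\gamma v|Z|/8 \tag{4}$$
for a suitable $f^*$. Choosing $a_2=-1$ loses $\gamma^2P|Z|/8\ge\gamma^2|Z|/16$ against the optimal action.

Now consider the iterates. If $\pi$ ignores $u$, so does $P_\pi V$, and any solution of Eq. (3) has the form above. The default policy gives $g=0$. For each later policy, comparing coefficients of $v$ gives $g=\frac\gamma8\Pi_{d-1}|Z|$, where $\Pi_{d-1}$ is the uniform projection onto $\mathcal V_{d-1}$. In both cases $f$ is uniquely determined, since $P$ preserves $\mathcal V_d$.

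Write $|Z|=-Z+2Z_+$. By Hoeffding's inequality, $2Z_+$ has uniform $L_2$ norm at most $\sqrt n\,e^{-n/16}$. By Cauchy–Schwarz in the parity basis, the max norm of its projection is larger by a factor of at most $(\sum_{j\le d}\binom nj)^{1/2}\le e^{0.03n}$. Hence $P\Pi_{d-1}|Z|=-Z/2+o(1)$ uniformly. For $k\ge2$, the policy therefore takes $a_2=-1$ whenever $Z$ exceeds a threshold that tends to zero.

Started from $\rho$, the vector $x$ is stationary under every policy. By the central limit theorem, the per-step loss is at least $\frac{\gamma^2}{16}(\sqrt{3/(8\pi)}-o(1))>\gamma^2/50$. ∎

The uniform weights lie almost entirely on states that the process almost never visits. From now on, the weights are $\rho$.

## 4 Nearly factored weights

A *potential* is a sum $\Phi(y)=\sum_B\Phi_B(y_B)$ over nonempty sets $B$ of variables, which we also call sites. We measure its terms by
$$\|\Phi\|_b=\max_i\sum_{B\ni i}e^{b|B|}\max_y|\Phi_B(y_B)|.$$

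**Definition 4.1:** A distribution is *nearly factored* if it is proportional to $\nu(y)e^{\Phi(y)}$, where $\nu=\prod_i\nu_i$ is a positive product distribution, $\Phi$ is real, and $\|\Phi\|_{12}\le1/25$. ∎

The bound is per variable, so for large $n$ such a distribution can be almost singular to every product distribution. Conditioning on the values of some variables preserves the bound. We have not optimized the constants.

### 4.1 Summing out variables

We use the convergence theorem for cluster expansions [10], in the form given in [21]. Consider finitely many *polymers* $F$, each with a nonempty support and a complex activity of modulus at most $\bar z_F$. Suppose that
$$\sum_{F:\,i\in\operatorname{supp}F}\bar z_F\,e^{|\operatorname{supp}F|}\le\delta\le1\quad\text{for every site }i.$$
Sum the product of the activities over all families with pairwise disjoint supports. The theorem says that the result is the exponential of its Mayer series, an absolutely convergent power series in the activities with real coefficients. Moreover, the terms that involve a polymer containing a given site have total modulus at most $\delta$ when evaluated at $\bar z$.

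**Lemma 4.2:** *Let $\mathcal O$ be a finite set of objects. Each object $o$ has a nonempty support of size $|o|$ and a weight $\omega_o\ge0$. For $F\subseteq\mathcal O$, let $W(F;y)$ depend on $y$ only within the union $\operatorname{supp}F$ of the supports. Assume that $W(\emptyset)=1$, that $|W(F)|\le\prod_{o\in F}\omega_o$, and that $W(F\cup F')=W(F)W(F')$ when the supports of $F$ and $F'$ are disjoint. If $b\ge0$ and*
$$\sum_{o:\,i\in\operatorname{supp}o}\omega_o\,e^{(b+2)|o|}\le\delta\le1\quad\text{for all }i,$$
*then $\sum_FW(F;y)=e^{\Psi(y)}$ with $\|\Psi\|_b\le\delta$. If $W$ is real, so is $\Psi$.*

**Proof:** Take as polymers the sets $F$ that are connected by overlap of supports, with activities $W(F;y)$. Put $\omega'_o=\omega_oe^{(b+1)|o|}$. Let $s_k(o)$ be the sum of $\prod_{o'\in F}\omega'_{o'}$ over polymers $F\ni o$ with at most $k$ objects. Removing $o$ leaves connected pieces, each containing an object that overlaps $o$. By induction,
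$$s_{k+1}(o)\le\omega'_o\exp\Big(\sum_{o'\text{ overlapping }o}s_k(o')\Big)\le\omega'_oe^{|o|}.$$
The convergence theorem therefore applies with $\bar z_F=e^{b|\operatorname{supp}F|}\prod_{o\in F}\omega_o$. Let $\Psi_B$ collect the Mayer terms whose supports have union $B$. Each is at most $e^{-b|B|}$ times its modulus at $\bar z$. ∎

**Corollary 4.3:** *Let each site carry a pair $(u_i,y_i)$, and let complex weights satisfy $\sum_{u_i}w_i(u_i\mid y_i)=1$ and $\sum_{u_i}|w_i(u_i\mid y_i)|\le e$. If $\|\Phi\|_{b+3}\le\delta\le1/2$, then*
$$\sum_u\prod_iw_i(u_i\mid y_i)\,e^{\Phi(u,y)}=e^{\Psi(y)},\qquad\|\Psi\|_b\le2\delta.$$
*In particular the sum is nonzero, and it is positive if the data are real.*

**Proof:** Expand $\prod_B(1+(e^{\Phi_B}-1))$. Apply Lemma 4.2 to the sets $B$, with $\omega_B=2e^{|B|}\max|\Phi_B|$. ∎

### 4.2 Weakly coupled DBNs

We say that the default DBN has *degree* $\Delta$ if each variable has at most $\Delta$ parents and at most $\Delta$ children, apart from itself. It has *coupling* $\eta$ if $\|p_i(\cdot\mid x)-p_i(\cdot\mid x')\|_1\le\eta$ whenever $x_i=x'_i$. A variable may still depend strongly on its own previous value. Space-time expansions like the following one are standard for weakly coupled particle systems [13].

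**Theorem 4.4:** *There is $\eta_0(p,\Delta)>0$ such that $\rho$ is nearly factored whenever the default DBN has degree $\Delta$ and coupling $\eta\le\eta_0$.*

**Proof:** Let $C_i$ consist of $i$ and its parents. Write $p_i(\cdot\mid x)=\bar p_i(\cdot\mid x_i)+\zeta_i(\cdot\mid x_{C_i})$, where $\bar p_i$ is obtained by setting the other parents to $0$. Then $\zeta_i$ sums to zero and has $\ell_1$ norm at most $\eta$. The chain $\bar p_i$ has a stationary distribution $\nu_i\ge p$, and it contracts zero-sum vectors in $\ell_1$ by the factor $1-p$.

Start the DBN from $\nu$ at time $-L$, and let $\rho_L$ be its distribution at time $0$. Expanding the product of the CPDs gives $\rho_L(y)/\nu(y)=\sum_DW_D(y)$. Here $D$ is the set of pairs $(i,t)$ at which $x_i^t$ is generated by $\zeta_i$ rather than $\bar p_i$. Give $(i,t)$ the support $C_i$. Then $W_D$ depends only on the support of $D$, and it factors over parts with disjoint supports.

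For $(i,t)\in D$, let $t'\ge t$ be the first time such that either $t'=0$, or some $(j,t'+1)\in D$ has $i\in C_j$. In the first case, call $(i,t)$ a root. In the second, attach it to that $(j,t'+1)$ with the least $j$. This makes $D$ a forest, in which at most one node for each $i\in C_j$ is attached to a node at variable $j$.

The variables $x_i^t,\dots,x_i^{t'-1}$ are inputs to no $\zeta$ factor. Summing them out leaves $\zeta_i\bar p_i^{\,t'-t}$, whose $\ell_1$ norm is at most $\eta(1-p)^{t'-t}$. Now take absolute values and sum the remaining variables in the support, latest first. Allowing for the division by $\nu$, we obtain
$$|W_D|\le\prod_{(i,t)\in D}\eta\,p^{-(\Delta+1)}(1-p)^{t'-t}.$$

Apply Lemma 4.2 with the possible trees as objects, weighted by this product. Set $W(F)=W_D$ if $F$ is the forest of some $D$, and $W(F)=0$ otherwise. This function still factors over disjoint supports.

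Consider trees with $k$ nodes whose support contains a given site. There are at most $(\Delta+1)^k$ choices for the variable at the root and at most $2^{(\Delta+1)k}$ shapes. Summing over the gaps $t'-t$ contributes at most $p^{-k}$, and the support has size at most $(\Delta+1)k$. The sum in Lemma 4.2, with $b=12$, is therefore at most
$$\sum_{k\ge1}\Big[\eta\,(\Delta+1)\,p^{-(\Delta+2)}(2e^{14})^{\Delta+1}\Big]^k.$$
For small $\eta$ this is at most $1/25$. Thus $\rho_L=\nu e^{\Phi_L}$ with $\|\Phi_L\|_{12}\le1/25$. Let $L\to\infty$ along a subsequence on which the potentials converge. ∎

Until Section 7.3 we assume only Assumption 2.1 and that $\rho$ is nearly factored. This also covers strongly coupled DBNs of any degree whose stationary distribution is a product.

## 5 Back-projection

### 5.1 Observing a random set of variables

For a distribution $\mu$ on $n$ variables and a complex number $z$, define
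$$K_zg=\sum_Sz^{|S|}(1-z)^{n-|S|}\,\mathbb E_\mu[g\mid Y_S].$$
Taking $\mu=\rho$, let $\varphi_g(z)=\mathbb E_\rho[g\,K_zg]$. For $s\in[0,1]$, $\varphi_g(s)$ is the mean of $\|\mathbb E[g\mid Y_S]\|^2$ when $S$ contains each variable independently with probability $s$.

Chandrasekaran et al. [3] proved decay of this quantity for high-temperature distributions on binary variables, starting from the fact that a function orthogonal to $\mathcal V_d$ cannot be predicted from $d$ variables. We need a version for general finite domains and many-body potentials of unbounded range, and give a complex-analytic proof.

**Lemma 5.1:** *For each $s\in(0,1)$ there is $\theta=\theta(p,s)<1$ such that $\varphi_g(s)\le\theta^{2(d+1)}\|g\|^2$ for all $d\ge0$ and all $g\perp\mathcal V_d$.*

**Proof:** Let $\mu=\nu e^\Phi/\Xi$ be $\rho$ conditioned on any partial assignment, where $\Xi$ is the normalizing constant. By Eq. (1), $\nu_i\ge p/2$. We first find $z_0(p)>0$ such that
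$$\|K_z\|_{L_2(\mu)}=1\qquad\text{for }|z|<z_0. \tag{5}$$

Encode $S$ by bits $\chi_i$. Apply Corollary 4.3 with $w_i$ equal to the point mass at $y_i$ if $\chi_i=1$, and to $\nu_i$ otherwise. This gives
$$\mu(y_S)=\nu(y_S)\,e^{\Psi(\chi,y)}/\Xi,\qquad\|\Psi\|_9\le2/25.$$
The kernel of $K_z$ relative to $\mu$ is therefore
$$k_z(y,y')=\Xi\sum_\chi e^{-\Psi(\chi,y)}\prod_{i:\chi_i=0}(1-z)\prod_{i:\chi_i=1}\frac{z\,\mathbf 1[y_i=y'_i]}{\nu_i(y_i)}.$$
The two weights at site $i$ sum to $1+O(|z|/p)$, as do their moduli. Normalize them, sum out $\chi$ by Corollary 4.3, and absorb the logarithms of the normalizers as single-site terms. For $z_0$ small enough, $k_z=\Xi e^{\Theta_z(y,y')}$ with $\|\Theta_z\|_6\le5/25$.

For $z_1,\dots,z_{2L}$ in this disc, with cyclic indices,
$$\operatorname{Tr}(K_{z_1}\cdots K_{z_{2L}})=\mathbb E_{y^1,\dots,y^{2L}\sim\nu}\exp\sum_t\big(\Phi(y^t)+\Theta_{z_t}(y^t,y^{t+1})\big).$$
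Regard the exponent as a potential on the sites $(i,t)$. A term of $\Theta$ now occupies twice as many sites, so the exponent has $\|\cdot\|_3$ norm at most $11/25$. By Corollary 4.3, the trace is nonzero.

Hence $G_L(z,w)=\frac1L\log\operatorname{Tr}\big((K_zK_w)^L\big)$ is holomorphic for $|z|,|w|<z_0$, with $G_L(0,0)=0$. For fixed $\mu$, its real part is bounded above uniformly in $L$, so the $G_L$ form a normal family. For real $z,w\in[0,z_0)$, both operators are positive semidefinite contractions that fix the constants. The trace then lies in $[1,q^n]$, and $G_L(z,w)\to0$. By the identity theorem, $G_L\to0$ throughout. Since $K_{\bar z}$ is the adjoint of $K_z$, we also have $\operatorname{Re}G_L(z,\bar z)\to\log\|K_z\|^2$. This proves Eq. (5).

Now reveal each variable with probability $t$, and then each remaining variable with probability $z$. This expresses $\varphi_g(t+(1-t)z)$ as an average of $\mathbb E_\mu[g\,K_zg]$ over conditioned distributions $\mu$. Both sides are polynomials in $z$, so the identity holds for complex $z$. By Eq. (5), $|\varphi_g|\le\|g\|^2$ on the convex domain
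$$\Omega=\{t+(1-t)z:\ 0\le t<1,\ |z|<z_0\}.$$
If $g\perp\mathcal V_d$, all terms with $|S|\le d$ vanish, and $\varphi_g$ has a zero of order at least $d+1$ at the origin. Let $\psi$ map $\Omega$ conformally onto the unit disc, with $\psi(0)=0$. The Schwarz lemma gives $\varphi_g(s)\le|\psi(s)|^{d+1}\|g\|^2$. ∎

### 5.2 One step

Let $X\sim\rho$ and $Y\sim P(\cdot\mid X)$. Let $N$ be the transition matrix that independently replaces each variable by a uniform value with probability $\tau$. The next lemma says that the previous state can be generated from a noisy copy of the present one.

**Lemma 5.2:** *For some $\tau=\tau(p)>0$, there is a transition matrix $Q$ with $\Pr(X=x\mid Y=y)=\sum_uN(u\mid y)\,Q(x\mid u)$.*

**Proof:** Put $c=p^2/8$ and $\tau=c/(1+c)$. Then $N^{-1}$ is the product of the single-site matrices $w(u\mid y)=(1+c)\mathbf 1[u=y]-c/q$. Define $Q(x\mid\cdot)=N^{-1}\Pr(x\mid\cdot)$. It sums to one over $x$, so only positivity is in question.

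Up to a positive factor,
$$Q(x\mid y)=\sum_u\prod_iw(u_i\mid y_i)f_i(u_i)\,e^{-\Phi(u)},\qquad f_i=\frac{p_i(\cdot\mid x)}{\nu_i}\in[p,2/p].$$
At each site, $\sum wf_i\ge3p/4$ and $\sum|w|f_i\le\sum wf_i+p/2$. After normalization, the weights have total modulus at most $5/3$. Corollary 4.3 shows that the sum is positive. ∎

**Theorem 5.3:** *There is $\theta=\theta(p)<1$ such that, for all $d\ge0$ and $g\perp\mathcal V_d$,*
$$\|Pg\|\le\theta^{d+1}\|g\|,\qquad\|\bar Pg\|\le(2/p)^{m/2}\,\theta^{d+1}\|g\|.$$

**Proof:** For a set $U$ of variables, let $g_U=\mathbb E[g(Y)\mid X,Y_U]$. Fix $x$ and an action $a$, and let $E=\mathit{Effects}[a]$. Then $P_ag(x)$ is the mean of $g_E(x,y_E)$ under $P_a(y_E\mid x)$. Hence
$$(P_ag(x))^2\le p^{-m}\,\mathbb E[g_E^2\mid X=x].$$
A uniformly random set $U$ contains $E$ with probability at least $2^{-m}$, and further conditioning can only increase the second moment. Thus
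$$(P_ag(x))^2\le(2/p)^m\,\mathbb E_U\mathbb E[g_U^2\mid X=x].$$
The right side does not depend on $a$, so it also bounds $(\bar Pg(x))^2$.

By Lemma 5.2, $X$ can be generated from $Y_S$ and independent randomness, where $S$ contains each variable with probability $1-\tau$. Therefore $g_U$ is a conditional expectation of $\mathbb E[g\mid S,Y_{S\cup U}]$, and $\mathbb E_U\mathbb E[g_U^2]\le\varphi_g(1-\tau/2)$. Lemma 5.1 gives the second bound. The first follows because $\|Pg\|^2\le\mathbb E[g_U^2]$ for every $U$. ∎

### 5.3 Many steps

By Eq. (1), a controller can increase probabilities by a factor of at most $p^{-mt}$ in $t$ steps. We show that in $L_2(\rho)$ this growth stops. The underlying idea, that uniform integrability controls the powers of a positive operator, appears in Hino [7].

We use a logarithmic Sobolev inequality. An *interdependence matrix* $J$ for $\mu$ bounds by $J_{ij}$ the total variation change in $\mu(\cdot\mid y_{-i})$ caused by changing $y_j$. Suppose that all single-site conditional probabilities are at least $p$ and that $\|J\|_{2\to2}\le1-\alpha$. Then [18, Theorem 4.1], which builds on work of Marton, gives
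$$\mathbb E[f^2\log f^2]-\mathbb E[f^2]\log\mathbb E[f^2]\le C(p,\alpha)\sum_i\mathbb E\operatorname{Var}(f\mid Y_{-i}). \tag{6}$$
For a nearly factored $\rho$ we may take $J_{ij}=2\sum_{B\ni i,j}\max|\Phi_B|$ for $i\ne j$. This matrix is symmetric with row sums below $1/2$, so Eq. (6) applies.

**Theorem 5.4:** *There is $M=M(p,m)\ge1$ such that $\|P_{\pi_1}\cdots P_{\pi_t}\|\le M$ for every finite sequence of policies.*

**Proof:** Let $h\ge0$ with $\|h\|=1$, and let $f=P^*h=\mathbb E[h(X)\mid Y=\cdot\,]$. By Lemma 5.2, $f=Nk$ for $k=Qh$, and $\mathbb E_\rho N(k^2)\le1$.

Fix $y$, and for each $i$ let $y^{(i)}$ differ from $y$ only at $i$. Then
$$f(y^{(i)})-f(y)=\mathbb E_{u\sim N(\cdot\mid y)}[k(u)\,\xi_i(u_i)],\qquad\xi_i=\frac{N(u\mid y^{(i)})}{N(u\mid y)}-1.$$
The $\xi_i$ are independent, with mean zero and variance at most $q/\tau\le1/(p\tau)$. Bessel's inequality gives
$$\sum_i\big(f(y^{(i)})-f(y)\big)^2\le N(k^2)(y)/(p\tau).$$
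Choosing each $y^{(i)}$ to maximize its term, we see that the sum in Eq. (6) is at most $1/(p\tau)$. Since $\|f\|\le1$, it follows that $\mathbb E[f^2\log_+f^2]\le C_0(p)$.

Splitting according to whether $f\le L$ gives $\|f\|^2\le L\,\mathbb Eh+C_0/(2\log L)$. Choose $L>1$ so that the last term is at most $p^{2m}/2$, and put $M=2Lp^{-2m}$. By Eq. (1), $P_\pi^*h\le p^{-m}P^*h$. Rescaling, we have for every $h\ge0$ and every $\pi$
$$\|P_\pi^*h\|^2\le\tfrac12M\,(\mathbb Eh)\,\|h\|+\tfrac12\|h\|^2.$$
Since $P_\pi^*$ preserves means, it maps the set $\{h\ge0:\mathbb Eh\le1,\ \|h\|\le M\}$ into itself. This set contains $|h|$ whenever $\|h\|\le1$. Hence every product of adjoints has norm at most $M$. ∎

## 6 Value determination

KP showed that Eq. (3) has a unique solution except at finitely many discounts, which depend on the policy. We can now exclude these exceptions and bound the error. Let $\beta=(2/p)^{m/2}\theta^d$. Theorems 5.3 and 5.4 give
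$$\|\bar P(I-\Pi)f\|\le\beta\|f\|,\qquad\|(I-\gamma P_\pi)^{-1}\|\le MH. \tag{7}$$

**Theorem 6.1:** *Suppose that $MH\beta\le1/2$. For every reward and every policy, $\|(I-\gamma P_\pi\Pi)^{-1}\|\le2MH$, and Eq. (3) has a unique solution $\hat V^\pi$. It satisfies*
$$\|\bar P(\hat V^\pi-V^\pi)\|\le4p^{-m/2}MH\beta\,\|V^\pi\|.$$

**Proof:** Solutions of Eq. (3) correspond, through $V=\Pi W$, to solutions of $W=r_\pi+\gamma P_\pi\Pi W$. Write
$$I-\gamma P_\pi\Pi=(I-\gamma P_\pi)(I+B),\qquad B=\gamma(I-\gamma P_\pi)^{-1}P_\pi(I-\Pi).$$
By Eq. (7), $\|B\|\le MH\beta\le1/2$. This gives the bound on the inverse, and $W=(I+B)^{-1}V^\pi$. Hence $\|W\|\le2\|V^\pi\|$ and $\|W-V^\pi\|\le2MH\beta\|V^\pi\|$. Finally, $\hat V^\pi-V^\pi=(W-V^\pi)-(I-\Pi)W$. Apply Eq. (2) to the first term and Eq. (7) to the second. ∎

This perturbation argument is in the spirit of Schatz's analysis of Galerkin methods [19]. It does not require $V^\pi$ to be close to $\mathcal V$. Only the back-projections need to be accurate, and these are all that the improvement step uses.

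## 7 Policy iteration

### 7.1 Convergence and error bounds

We measure the scale of the rewards by
$$\sigma=\inf_{U\in\mathcal V}\big\|\max_a|r(\cdot,a)+\gamma P_aU-U|\big\|.$$
Clearly $\sigma\le\max|r|$. For a state reward $R$, a constant $U$ shows that $\sigma$ is at most the standard deviation of $R$ under $\rho$. If the value function $V^0$ of the default model is added to the basis, then $\sigma\le\|\max_a|(P_a-P)V^0|\|$, which measures the effect of a single action.

A small error at each iteration ordinarily confines policy iteration only to a neighborhood of the optimum, where it may keep oscillating [2]. To rule this out, we recenter the rewards at a fixed point. The error in Theorem 6.1 then becomes proportional to the remaining distance from that point.

**Theorem 7.1:** *Let Assumption 2.1 hold and let $\rho$ be nearly factored, as it is under the hypotheses of Theorem 4.4. There are $C=C(p,m)$ and $\theta=\theta(p)<1$ with the following property. Use the weights $\rho$ and any space $\mathcal V\supseteq\mathcal V_d$, where $C\theta^d\le(1-\gamma)^3$. Then, for every reward function:*

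1. *Eq. (3) has a unique solution for every policy, and $V=\Pi TV$ has a unique solution $V^\circ$.*
2. *From every initial policy, and with any tie-breaking, $V_k=V^\circ$ for all sufficiently large $k$.*
3. *For every $k$,*
$$(1-\gamma)\,\|V^*-V^{\pi_k}\|\le C\sigma\left[\Big(\frac{1+\gamma}2\Big)^k+\frac{\theta^d}{1-\gamma}\right]. \tag{8}$$

*If the improvement steps are inexact, with $\|TV_k-T_{\pi_{k+1}}V_k\|\le\xi$, then Eq. (8) holds with the additional term $C\xi/(1-\gamma)$.*

**Proof:** Take $C$ large enough that
$$\kappa:=8p^{-m/2}M^2H^2\beta\le(1-\gamma)/2.$$
Then Theorem 6.1 applies. For $U\in\mathcal V$, replacing $r$ by $r+\gamma P_aU-U$ subtracts $U$ from all exact and projected value functions and changes no greedy choice. It therefore suffices to prove the theorem with $\sigma=\|\max_a|r(\cdot,a)|\|$.

*A fixed point exists.* Suppose that $W=\lambda T\Pi W$ with $\lambda\in[0,1]$. Then $W=\lambda r_\pi+\lambda\gamma P_\pi\Pi W$ for some $\pi$. Theorem 6.1, with discount $\lambda\gamma$, gives $\|W\|\le2MH\sigma$. By Schaefer's theorem, a continuous self-map of a finite-dimensional space with such a uniform bound has a fixed point. Call it $W^\circ$, and put $V^\circ=\Pi W^\circ$. Then $W^\circ=TV^\circ$ and $V^\circ=\Pi TV^\circ$.

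*Recentering.* Define
$$\tilde r(\cdot,a)=r(\cdot,a)+\gamma P_aV^\circ-TV^\circ\le0,$$
and mark quantities for this reward with a tilde. A policy $\pi^\circ$ that is greedy for $V^\circ$ has $\tilde r_{\pi^\circ}=0$. A function $V$ solves Eq. (3) for $r$ exactly when $V-V^\circ$ solves it for $\tilde r$. The corresponding one-step action values differ by $TV^\circ$, which does not depend on the action. Our run is thus also a run for $\tilde r$, with value functions $V_k-V^\circ$ and the same tolerance $\xi$.

*The recentered error contracts.* Write $F_k=\tilde V^{\pi_k}\le0$ and $\ell_k=\|F_k\|$, and let $e_k=\tilde TF_k-\tilde T_{\pi_{k+1}}F_k\ge0$. By Theorem 6.1,
$$\|e_k\|\le2\|\bar P(V_k-V^\circ-F_k)\|+\xi\le8p^{-m/2}MH\beta\,\ell_k+\xi.$$
We propagate this error as in [2, 15]. With $P'=P_{\pi_{k+1}}$,
$$F_{k+1}-F_k=(I-\gamma P')^{-1}(\tilde TF_k-F_k-e_k).$$
Since $\tilde TF_k\ge F_k$, this implies $F_{k+1}\ge\tilde TF_k-(I-\gamma P')^{-1}e_k$. Also $\tilde TF_k\ge\gamma P_{\pi^\circ}F_k$. Hence
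$$0\le-F_{k+1}\le\gamma P_{\pi^\circ}(-F_k)+(I-\gamma P')^{-1}e_k.$$
Unroll this inequality and apply Theorem 5.4 once to each product of transition matrices:
$$\ell_k\le b_k:=M\gamma^k\ell_0+\sum_{j<k}\gamma^{k-1-j}(\kappa\ell_j+MH\xi).$$
We have $b_{k+1}\le(\gamma+\kappa)b_k+MH\xi$, so
$$\ell_k\le M\Big(\frac{1+\gamma}2\Big)^k\ell_0+2MH^2\xi. \tag{9}$$

*Termination and uniqueness.* If $\xi=0$, then $\ell_k\to0$. There are finitely many policies, so $\ell_k=0$ from some point on. Then $\tilde r_{\pi_k}=0$, and hence $V_k=V^\circ$. Any solution of $V=\Pi TV$, together with a greedy policy for it, gives a constant run. It must therefore equal $V^\circ$.

*The loss.* For every policy $\pi$,
$$V^\pi-W^\circ-\tilde V^\pi=\gamma(I-\gamma P_\pi)^{-1}P_\pi(I-\Pi)W^\circ.$$
By Eq. (7), the right side has norm at most $2M^2H^2\beta\sigma\le MH\sigma$. Taking $\pi=\pi_0$ gives $\ell_0\le4MH\sigma$. Now apply the identity to $\pi_k$ and to an optimal policy $\pi^*$. Since $\tilde V^{\pi^*}\le0$ and $V^*\ge V^{\pi_k}$,
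$$\|V^*-V^{\pi_k}\|\le\ell_k+4M^2H^2\beta\sigma.$$
Together with Eq. (9), this proves the remaining claims. ∎

Thus per-step loss $\epsilon\sigma$ is achieved with clusters of size $O(\log(H/\epsilon))$ after $O(H\log(1/\epsilon))$ iterations, for $\epsilon\le1/2$. By Cauchy–Schwarz and Theorem 5.4, the bound also holds in expectation, up to the factor $M$, from any state distribution that a sequence of policies can reach from $\rho$.

### 7.2 Computation

For this basis the greedy policy need not be a short decision list. We store it as a coefficient vector, and we replace the exact counting of KP by sampling. The induced width then plays no role.

**Corollary 7.2:** *Under the model assumptions of Theorem 7.1, suppose that $|r|\le1$ and that rewards and CPD entries can be evaluated in polynomial time. For $0<\epsilon\le1/2$ and $n\ge2$, a sampled implementation finds a policy with $(1-\gamma)\|V^*-V^\pi\|\le\epsilon$, with probability at least $1-\delta$, in time $n^{O(\log(H/\epsilon))}\operatorname{poly}(|A|,\log\frac1\delta)$.*

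**Proof:** Take $d=O(\log(H/\epsilon))$, and use the basis functions $h_{S,c}=\prod_{i\in S}\mathbf 1[x_i=c_i]$ with $|S|\le d$ and all $c_i\ne0$. Each back-projection is a product of at most $d$ CPD entries, so greedy actions are easy to compute.

We first check conditioning. Let $f=\sum w_{S,c}h_{S,c}$. Take the iterated difference of $f$ between $x_i=c_i$ and $x_i=0$, for $i\in S$. By Eq. (1), its norm is at most $(2/\sqrt p)^d\|f\|$. It equals $w_{S,c}$ plus indicator multiples of the coefficients of the proper extensions of $(S,c)$. There are at most $(nq)^j$ extensions by $j$ variables, so downward induction gives
$$|w_{S,c}|\le2(2/\sqrt p)^d(3nq)^{d-|S|}\|f\|.$$
Together with Theorem 6.1, this shows that the matrix $\langle h,(I-\gamma P_\pi)h'\rangle$ of Eq. (3) has an inverse of norm at most $Hn^{O(d)}$.

The entries of this matrix and of the right-hand side are $\rho$-expectations of bounded, computable functions. By Theorem 5.3 with $d=0$, and since $\rho\ge p^n$, the default chain comes within total variation $\epsilon'$ of $\rho$ in $O(n+\log(1/\epsilon'))$ steps. Using fresh samples at each iteration, Hoeffding's inequality lets us compute each $V_k$ to accuracy $c\epsilon/H$ within the stated time, for any fixed $c>0$. By Eq. (2), the resulting greedy step has tolerance $\xi\le2p^{-m/2}c\epsilon/H$. Theorem 7.1 completes the proof. ∎

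### 7.3 Stronger interactions

When $\rho$ is a sparse Markov network on binary variables, the small constant in Definition 4.1 can be replaced by Dobrushin's condition. This extension relies on the bounded-degree decay theorem of [3], which we use in the following form. Consider a Markov network on binary variables with bounded degree and with single-site conditional probabilities bounded below. Suppose that it and all of its conditionings satisfy $\operatorname{Var}f\le C_1\sum_i\mathbb E\operatorname{Var}(f\mid Y_{-i})$. Then $\varphi_g(s)\le s^{c(d+1)}\|g\|^2$ for $g\perp\mathcal V_d$, where $c>0$ depends only on these bounds.

**Theorem 7.3:** *Let Assumption 2.1 hold with $q=2$. Suppose that $\rho$ is a Markov network of degree at most $\Delta$, with an interdependence matrix satisfying $\|J\|_{2\to2}\le1-\alpha$ for some $\alpha>0$. Then the conclusions of Theorem 7.1 hold, with constants that also depend on $\Delta$ and $\alpha$.*

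**Proof:** Near factorization was used only for Eq. (6) and Lemmas 5.1 and 5.2. Eq. (6) holds for $\rho$ and all of its conditionings. It implies the variance inequality above, so [3] supplies Lemma 5.1.

For Lemma 5.2, define $Q$ as before, with $c$ to be chosen. Let $y^S$ denote $y$ with the variables in $S$ flipped. Then $Q(x\mid y)$ is a positive multiple of
$$\sum_S\Big(\frac{-c}{2+c}\Big)^{|S|}\frac{\Pr(x\mid y^S)}{\Pr(x\mid y)}.$$
By Eq. (1), the ratio is at most $p^{-2|S|}$. It factors over sets whose closed neighborhoods in the Markov network are disjoint. Apply Lemma 4.2 with the variables as objects, their closed neighborhoods as supports, and $\omega=c/p^2$. The sum is positive once $c(\Delta+1)e^{2(\Delta+1)}\le p^2$. ∎

## 8 Lower bounds

Theorem 7.1 applies to the MDP of Section 3, with $\sigma\le1$. For a fixed accuracy and discount, clusters of constant size therefore suffice there. Max-norm approximation of the same problem requires far larger ones.

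**Theorem 8.1:** *There is a constant $c>0$ such that, in the MDP of Section 3, every $V\in\mathcal V_d$ with $1\le d\le c\sqrt n$ has $\|V-V^*\|_\infty\ge c\gamma\sqrt n/d$.*

**Proof:** Take the coefficient of $v$ in $V$, and average it over $u$ and over permutations of the $x_i$. By Eq. (4), rescaling gives a univariate polynomial $g$ of degree at most $d$ with
$$\big|\,g(j)-|j-3n/4|\,\big|\le E:=4\sqrt n\,\|V-V^*\|_\infty/\gamma,\qquad j=0,\dots,n.$$
We may assume that $E\le n/4$. For $d^2\le n/2$, Markov's inequality for polynomials gives $|g|\le2n$ on $[0,n]$. Bernstein's inequality then gives $|g'|=O(d)$ on $[5n/8,7n/8]$, so the error on that whole interval is at most $E+O(d)$. But a polynomial of degree $d$ cannot approximate $|t|$ on $[-1,1]$ to better than $\Omega(1/d)$. (See [5] for these three classical facts.) Hence $E\ge\Omega(n/d)-O(d)$. ∎

Finally, no cleverer basis can be much smaller if it must serve all rewards. Consider variables $x_1,\dots,x_n,v\in\{\pm1\}$. Each $x_i$ keeps its value with probability $1/2$ and is otherwise redrawn uniformly. By default $v$ is redrawn uniformly, and the two actions $a=\pm1$ give it the mean $a/2$. Ties go to $+1$. The rewards are $vf(x)$, where $f=\sum_{|S|=j}c_S\prod_{i\in S}x_i$ and $\sum c_S^2=1$. All of these MDPs satisfy our assumptions, with $\sigma\le1$.

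**Theorem 8.2:** *Let $\mathcal W$ be any linear space of functions of the state. Suppose that, for each of these rewards, some $V\in\mathcal W$ has a greedy policy $\pi$ with $(1-\gamma)\,\mathbb E_\rho[V^*-V^\pi]\le\gamma2^{-j-2}$. Then $\dim\mathcal W\ge c\binom nj$ for an absolute constant $c>0$.*

**Proof:** Let $k=\dim\mathcal W$ and $D=\binom nj$. The greedy policy for $V=g_0(x)+vg(x)$ is $\pi=\operatorname{sign}Pg$. These policies form a class of VC dimension at most $k$. Since $Pf=2^{-j}f$, the per-step loss of $\pi$ is $\gamma2^{-j-1}\mathbb E_\rho[|f|-\pi f]$. By homogeneity, every coefficient vector satisfies
$$\sup_\pi\mathbb E_\rho[\pi f]\ge\mathbb E_\rho|f|-\tfrac12\|f\|.$$

Take the $c_S$ to be independent standard Gaussians. The right side has mean at least $(\sqrt{2/\pi}-\frac12)\sqrt D$. The left side is the supremum of a Gaussian process whose increments are bounded by $L_2$ distances between policies. Dudley's entropy bound and the covering estimate $(2/t)^{O(k)}$ for VC classes [22, Chapter 8] bound its mean by $O(\sqrt k)$. Hence $k=\Omega(D)$. ∎

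For a fixed discount and a small fixed $\epsilon$, this requires $n^{\Omega(\log1/\epsilon)}$ basis functions, whatever algorithm chooses the coefficients. Theorem 7.1 matches it up to the constant in the exponent.

## 9 Discussion and future work

We have shown that least-squares policy iteration converges to a near-optimal policy when the actions are local, the default model is noisy with a nearly factored stationary distribution, and that distribution supplies the weights. One mechanism underlies the whole analysis. The default dynamics continually erase information about the state. This hides the projection error from the improvement step, and it keeps a controller with local actions near the states that the weights emphasize.

The result has clear limits. The coupling threshold in Theorem 4.4 is very small and the constants are large, so the content lies in their independence of $n$. The loss is controlled on average over start states, and not at every state. Each action may affect only a bounded number of variables.

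It would be valuable to know whether a Dobrushin condition on the DBN itself suffices, with no further hypothesis on its stationary distribution. Another question is whether a basis adapted to the reward can be small enough to recover the compact decision lists of KP. Finally, when actions affect all variables in parallel, different policies can have nearly singular state distributions, and a different choice of weights seems to be needed.
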